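# Unfolding a Poisson intensity from a Gaussian-type folding operator: speckling with equal bins, convergence with arcsine bins

Claude

*Autonomous unpublished manuscript*

**Abstract.** The unpenalized maximum likelihood histogram estimator of the intensity of an indirectly observed Poisson process is studied for kernels $a(x)b(y)e^{\lambda xy}$ on compact intervals, where $a$ is analytic and $a,b$ are bounded above and away from zero. Gaussian smearing is the main example. The observations are unbinned or binned finely enough. With $n$ equal bins, and under a monotonicity condition at one edge of the support of the intensity, the estimate occupies only $O(\sqrt{n\log n})$ bins. This holds however fast the observation time $t$ grows, and even for exact data, so no discretization rate gives consistency. For exact data and positive Lipschitz intensities the order is sharp. A similar collapse is proved for exact data from a class of analytically blurred images, including emission tomography with Gaussian detector response. Among binnings by quantiles of a positive $L^p$ density, $p>1$, only the arcsine law gives consistency for all smooth positive intensities. With a suitable number of arcsine bins, quasi-maximum likelihood estimators attain the minimax rate $\log\log t/\log t$ over first-order Sobolev balls of intensities bounded away from zero, even if the folding matrix has polynomially small relative errors.

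**Key words:** Poisson process, unfolding, histogram sieve, discretization, speckling, Runge phenomenon

## 1 Introduction

Let a Poisson process on a set $E_0$ have the intensity function $tf$, where $t$ is the observation time, $f\ge0$ and $0<\int f<\infty$. Each point $x$ of the process is either lost or moved to a point $y\in E_1$, according to a kernel $k(x,y)$. Only the resulting Poisson process $N_t$ on $E_1$ is recorded. Its intensity is $t\mathcal Kf$, where
$$(\mathcal Kf)(y)=\int_{E_0}k(x,y)f(x)\,dx .$$
Unfolding means estimating $f$ from $N_t$.

A standard procedure in high energy physics and in positron emission tomography (PET) is to model $f$ as a histogram and to maximize the likelihood with the EM algorithm. Szkutnik (2000) gave sufficient conditions for the $L^2$-consistency of this sieve method. They already failed in moderately ill-posed examples, and he therefore added further regularization. His paper leaves three questions.

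- Can binning alone regularize a strongly smoothing operator?
- Can discretization itself cause the speckling of EM reconstructions, as suggested by Mair et al. (1996)?
- Can rates be proved over a genuine smoothness class when the folding matrix is only approximately known?

We answer these questions for Gaussian-type kernels. The decisive factor turns out to be the position of the bins.

Let us review the closest results. Byrne (1993) and Pouchol and Verdier (2020) showed that likelihood maximizers are sparse when the data from finitely many detectors lie outside the range of the positive cone. Polyanskiy and Wu (2020) proved that the nonparametric maximum likelihood estimator of a subgaussian mixing distribution in a Gaussian mixture has $O(\log t)$ atoms with high probability. These bounds give nothing for exact, unbinned data. We borrow from the last paper the idea of treating the optimality conditions as zeros of an analytic function. Mordant et al. (2026) bounded the Kullback-Leibler misfit of a fixed grid from below, for wide Gaussian blur, in terms of the number of moments the grid can match. The bias caused by wide bins is studied by Stanley et al. (2022). For linear least squares projections, Natterer (1977) gave a stability criterion, whose pattern we follow in proving Theorem 4, and Seidman (1980) gave examples of divergence.

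The mechanism found here is a statistical form of the Runge phenomenon. The instability of equispaced nodes and the special role of the arcsine law are classical in polynomial approximation (Coppersmith and Rivlin (1992), Saff and Totik (1997), Platte et al. (2011)). We show that they govern the nonlinear, positivity-constrained estimator at every noise level.

We now describe the discretization. Except in Theorem 2, $E_0=E_1=[-1,1]$ and we assume:

**A1.** $k(x,y)=a(x)b(y)e^{\lambda xy}$, where $\lambda>0$, $a$ is positive and real analytic on $[-1,1]$, and $b$ is measurable, bounded and bounded away from zero.

After affine changes of variables, A1 covers Gaussian smearing of any width between any two compact intervals, with acceptance factors of the stated kind. It also covers the lifetime kernel $xe^{-xy}$ on compact intervals with $x>0$.

Let $A_1,\dots,A_n$ and $B_1,\dots,B_m$ be partitions of $E_0$ and $E_1$ into intervals, and let $\delta$ be the largest length of a $B_i$. Unbinned observations are included as $\delta=0$. The folding matrix has the entries $c_{ij}=\int_{B_i}\int_{A_j}k\,dx\,dy$. Put
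$$\nu(dy)=b(y)\,dy,\qquad H_w(y)=\int e^{\lambda xy}a(x)w(x)\,dx ,$$
and let $\bar G$ be the function obtained by averaging $G$ over each $B_i$ with respect to $\nu$. Up to a constant, the log-likelihood of a histogram $v=\sum\theta_j\mathbf 1_{A_j}$, $\theta_j\ge0$, is $t\ell(v)$, where
$$\ell(v)=\int\log\bar H_v\,dP_t-\int H_v\,d\nu,\qquad P_t=N_t/t. \tag{1}$$
We also allow $t=\infty$, which stands for exact data, $P_\infty=H_f\nu$.

A maximum likelihood (ML) estimator $\hat f$ is any maximizer of (1). As in Szkutnik (2000), a quasi-maximum likelihood (QML) estimator is any histogram whose likelihood is at least $\gamma(t)\in(0,1]$ times the maximal one. A bin is *occupied* if $\hat f>0$ on it, and $s$ denotes the number of occupied bins. Finally,
$$J_t=\frac{\log t}{2\log\log t},\qquad J_\infty=\infty .$$

Section 2 treats equal bins. Section 3 determines which quantile binnings are consistent and gives the convergence rate. All proofs are collected in section 4.

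## 2 Equal bins

Let $x_*$ be the left end of the support of $f$. We need only a local condition at this point.

**A2.** On some interval $(x_*,x^*]$, $f$ is bounded and monotone, and $|f(x')-f(x)|\ge c|x'-x|^\beta$ for some $c,\beta>0$. If $x_*>-1$, then $f$ is increasing there.

Every non-constant analytic $f\ge0$ satisfies A2. So does every $f\in C^1$ with $f'(-1)\ne0$, for example a falling spectrum.

**Theorem 1:** *Assume A1. Let the bins $A_j$ be equal, let $\delta=O(1/n)$, and let $n$ and $t$ tend to infinity in any manner, $t=\infty$ being allowed.*

*(a) If A2 holds, there is a constant $C$ such that, for each $\varepsilon>0$ and with probability tending to one, every ML estimator satisfies*
$$s\le\min\{C\sqrt{n\log n},\ (1+\varepsilon)J_t\}.$$
*On the same event, $\|\hat f\|_2\ge c(n/\log n)^{1/4}$ and $\|\hat f-f\|_1\ge\|f\|_1-o(1)$.*

*(b) If $t=\infty$ and $f$ is positive and Lipschitz on $[-1,1]$, then $s\ge c\sqrt{n\log n}$ for large $n$.*

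*Proof:* see section 4.

Take, for example, $f(x)=2-x$ with Gaussian smearing, the exact matrix and exact data. The ML histogram puts all its mass into a number of bins of order $\sqrt{n\log n}$, and its $L^2$ error tends to infinity. Letting the sieve grow slowly, which is the usual remedy, does not help.

Szkutnik (2000) also considers parameter sets contained in a cube $[\theta_-,\theta_+]^n$, $\theta_->0$. If (1) is maximized over such a cube, the same proof gives the bound in (a) for the number of bins with $\theta_-<\hat\theta_j<\theta_+$. Almost all bins then take one of the two extreme values.

For exact data, speckling depends neither on the special form A1 nor on the dimension. Divide $E_0=[-1,1]^d$ into $n^d$ equal cubic pixels. Let $(E_1,\nu)$ be a $\sigma$-finite measure space, and let $k>0$ satisfy $\int k(x,y)\nu(dy)=1$.

**Theorem 2:** *Let $\hat f$ minimize $\int[\mathcal Kf\log(\mathcal Kf/\mathcal Kv)-\mathcal Kf+\mathcal Kv]\,d\nu$ over nonnegative pixel images $v$. Assume that:*

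**B1.** *For some complex neighbourhood $U$ of $[-1,1]$, each $k(\cdot,y)$ extends holomorphically to $U^d$, and*
$$\int\frac{\sup_{U^d}|k(\cdot,y)|^2}{\inf_{E_0}k(\cdot,y)}\,\nu(dy)<\infty .$$

**B2.** *For some $\xi_0,\alpha,C>0$, we have $|\int e^{i\xi x_1}w(x)\,dx|\le C\|\mathcal Kw\|_{L^1(\nu)}^\alpha$ whenever $|\xi|\le\xi_0$ and $\|w\|_1\le1$.*

**B3.** *The marginal of $f$ in the variable $x_1$ satisfies A2.*

*Then the fraction of occupied pixels is $O(n^{-1/2}(\log n)^{d+1/2})$.*

*Proof:* see section 4.

For convolution on $\mathbb R^d$ with a Gaussian, Cauchy or Student density $g$, B1 is elementary. B2 holds with $\alpha=1$, because the Fourier transforms satisfy $|\hat g\hat w|\le\|g*w\|_1$.

For PET with Gaussian detector response $g$, we have $d=2$, $y=(\psi,u)\in[0,\pi]\times\mathbb R$ and
$$k(x,y)=\pi^{-1}g(u-x_1\cos\psi-x_2\sin\psi).$$
B1 holds as before. For $|\xi|\le1$, the Fourier slice theorem bounds $\int_0^\pi|\hat w(\xi\cos\psi,\xi\sin\psi)|\,d\psi$ by $C\|\mathcal Kw\|_1$. The integrand is Lipschitz in $\psi$, so B2 holds with $\alpha=1/2$. B3 holds for phantoms of the Shepp-Logan type, whose marginal grows like $(x_1-x_*)^{1/2}$.

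These operators are injective, so exact data generated by a pixel image are unfolded without error. Exact data generated by a continuous-space phantom satisfying B3 produce an almost empty image. This confirms the mechanism suggested by Mair et al. (1996) in models with analytic blur. The unblurred Radon transform is not covered. Theorems 1 and 2 concern exact maximizers, and say nothing against stopping EM early.

## 3 Quantile bins and the arcsine rule

Let $W$ be a distribution function on $[-1,1]$ whose density is positive almost everywhere and belongs to $L^p$ for some $p>1$. The *$W$-bins* have the edges $x_j=W^{-1}(j/n)$. Equal bins and logarithmic bins are of this form. The arcsine law gives $x_j=-\cos(j\pi/n)$.

To express that a property is typical, fix an integrable $f_0$ with $\inf f_0>0$ and put
$$f=f_0+\varepsilon_0\sum_{k\ge0}X_ke^{-\sqrt k}\,T_k. \tag{2}$$
Here $T_k$ are the Chebyshev polynomials, the $X_k$ are independent and uniform on $[-1,1]$, and $\varepsilon_0>0$ is small enough to keep $f$ bounded away from zero. The perturbation is infinitely differentiable and may be arbitrarily small.

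**Theorem 3:** *Assume A1 and let $W$ differ from the arcsine law. There is $\eta>0$ such that almost every $f$ in (2) has the following property. If $n,t\to\infty$ in any manner, $t=\infty$ being allowed, and $\delta\le1/(2n)$, then with probability tending to one every ML estimator on the $W$-bins leaves at least $\eta n$ bins empty and satisfies $\|\hat f-f\|_1\ge c>0$.*

*Proof:* see section 4.

For arcsine bins, no further regularization is needed. With $M_0>2c_0>0$, let
$$\mathcal F=\{f:\ f\ge c_0,\ \|f\|_2+\|f'\|_2\le M_0\}.$$

**Theorem 4:** *Assume A1, use arcsine bins, and fix $\varepsilon\in(0,1)$.*

*(a) Suppose that, for some $\tau\in(0,1]$ and as $t\to\infty$:*

**C1.** *$n\to\infty$, $n\le(1-\varepsilon)\tau J_t$ and $\delta=o(n^{-3})$.*

**C2.** *The likelihood is computed from a matrix with entries $c_{ij}(1+O(t^{-\tau}))$, uniformly in $i,j$.*

**C3.** *$\log\gamma(t)^{-1}=O(t^{1-\tau})$.*

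*Then, with probability tending to one uniformly over $f\in\mathcal F$, every QML estimator satisfies*
$$\|\hat f-f\|_2\le C/n,\qquad\|\hat f-f\|_\infty\le C/\sqrt n .$$
*If $N_t$ is the record of a single experiment up to time $t$, these bounds hold almost surely for all large $t$.*

*(b) For some $c>0$, all large $t$ and every estimator $\tilde f$, even one that uses the exact kernel and unbinned data,*
$$\sup_{f\in\mathcal F}\mathrm P(\|\tilde f-f\|_2\ge c/J_t)\ge1/4 .$$

*(c) If $n\ge(1+\varepsilon)J_t$ and $\delta\le1/(2n)$, the ML estimator based on the exact matrix is not $L^1$-consistent for any $f\in\mathcal F$.*

*Proof:* see section 4.

Thus $n\asymp J_t$, subject to C1, gives the minimax rate. For the ML estimator with the exact matrix we may take $\tau=1$, so $J_t$ is the critical number of bins, including its constant.

If the matrix is obtained by simulating flat distributions in the bins $A_j$, with $m=n^4$ equal bins $B_i$, then all cell probabilities exceed a negative power of $\log t$. By the Chernoff bound, any positive power of $t$ as the number of simulated events gives C2 for some $\tau$, with probability tending to one. The estimator uses no singular functions and no penalty, so EM keeps its usual form.

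Theorems 3 and 4 give the following characterization. (If $n(t)$ does not tend to infinity, consistency fails trivially.)

**Corollary:** *Assume A1 and $\delta=o(n^{-3})$. A rate $n(t)$ which makes the ML estimator on the $W$-bins $L^1$-consistent for every positive $f\in C^\infty[-1,1]$ exists if and only if $W$ is the arcsine law.*

## 4 Auxiliary results and proofs

The positive constants $c,C$ may change from line to line. They do not depend on $n$, $t$ or the degrees of polynomials. We write $\|\cdot\|$ for the norm of $L^2(\nu)$, and $\|G\|_{C^1}=\|G\|_\infty+\|G'\|_\infty$ on $[-1,1]$. Note that $C^{J_t}=t^{o(1)}$ and $\lceil\beta J_t\rceil!=t^{\beta/2+o(1)}$ for fixed $\beta>0$.

Put $\Xi=P_t-H_f\nu$ and $\Delta=\sup_y|\Xi[-1,y]|$. Integration by parts gives
$$\Big|\int G\,d\Xi\Big|\le C\Delta\,(\|G\|_\infty+\operatorname{Var}G), \tag{3}$$
where Var is the total variation. For continuous $G$ we have $\operatorname{Var}\bar G\le\operatorname{Var}G$.

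We work on the event $\Omega_t=\{\Delta\le t^{-1/2}\log t\}$; for $t=\infty$ we have $\Delta=0$. The maximal Bernstein inequality for the martingale $y\mapsto\Xi[-1,y]$ gives
$$\mathrm P(\Delta>\tfrac12t^{-1/2}\log t)\le2e^{-c\log^2t},$$
uniformly for bounded $\|f\|_1$. In a single experiment, $\Omega_t$ therefore holds almost surely for all large $t$. To see this, apply the Borel-Cantelli lemma at integer times $j$, and note that eventually at most $\log j$ points arrive between times $j$ and $j+1$.

The first two lemmas convert smallness of a folded function into smallness of moments.

**Lemma 1:** *Let $\lambda\ne0$ be complex and let $\rho$ be a finite signed measure on $[-1,1]$. Put*
$$F(z)=\int e^{\lambda zx}\rho(dx),\qquad \Gamma=\sup_{|z|\le2}\Big|\int x^Je^{\lambda zx}\rho(dx)\Big| .$$
*Suppose that $|F|\le\eta$ at $J$ distinct points of $[-1,1]$ which, unless $\eta=0$, are at least $1/(2J)$ apart. Then, for every polynomial $p$ of degree $r\le J$,*
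$$\|F\|_{C^1}\le C^J\Big(\eta+\frac{\Gamma}{J!}\Big),\qquad\Big|\int p\,d\rho\Big|\le C^Jr!\Big(\eta+\frac\Gamma{J!}\Big)\|p\|_\infty .$$

*Proof:* Interpolate $F$ at the given points. For separated points, the $i$-th Lagrange polynomial is bounded on $|z|\le2$ by $(6J)^{J-1}/((i-1)!(J-i)!)\le C^J$. By the Hermite-Genocchi formula, the remainder is at most $(3|\lambda|)^J\Gamma/J!$ there. Cauchy's estimates now bound $F'$ on $[-1,1]$, and also $F^{(j)}(0)=\lambda^j\int x^jd\rho$. Finally, the moduli of the coefficients of $p$ sum to at most $C^r\|p\|_\infty$. ∎

**Lemma 2:** *Assume A1, $\delta\le1/(2J)$ and $\|w\|_1\le C$.*

*(i) $\|H_w\|_{C^1}\le C^J(\|\bar H_w\|+1/J!)$, and $\|p\|_{C^1}\le C^J\|\bar p\|$ for polynomials $p$ of degree less than $J$.*

*(ii) Let $0<\varepsilon<1$. If $J$ is large and $\|\bar H_w\|\le J^{-(1-\varepsilon/3)J}$, then $|\int wq|\le e^{-cJ}\|q\|_\infty$ for all polynomials $q$ of degree at most $(1-\varepsilon)J$. Here $c$ depends only on $\varepsilon$ and $a$.*

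*Proof:* Divide $[-1,1]$ into $J$ equal cells. In each cell, take the union of the bins $B_i$ that meet its central interval of length $1/(2J)$; if $\delta=0$, take that interval itself. These $J$ intervals are at least $1/(2J)$ apart. A continuous real $G$ attains its $\nu$-mean on each of them. Hence $|G|\le C\sqrt J\|\bar G\|$ at $J$ separated points, and (i) follows from Lemma 1 and its proof.

For (ii), analyticity gives a polynomial $\tilde p$ of degree at most $\varepsilon J/2$ with $\|a\tilde p-1\|_\infty\le Ce^{-2cJ}$. Apply Lemma 1 to $\rho=aw\,dx$ and $p=\tilde pq$, whose degree is at most $(1-\varepsilon/2)J$. This gives $|\int aw\tilde pq|\le C^JJ^{-\varepsilon J/6}\|q\|_\infty$, and (ii) follows. ∎

The next result is the main tool. It shows that an ML histogram with many occupied bins must reproduce almost equally many moments of the true intensity, whatever the noise level.

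**Proposition 1:** *Assume A1 and fix $0<\varepsilon<1$. Let the intervals $A_j$ be arbitrary. Let $t$ and the nonrandom integers $S$ tend to infinity, with $\delta\le1/(2S)$. With probability tending to one, every ML estimator has the following properties.*

*(i) If $S\ge(1+\varepsilon)J_t$, then $s<S$.*

*(ii) If $s\ge S$, then $|\int(f-\hat f)q|\le e^{-cS}\|q\|_\infty$ for all polynomials $q$ of degree at most $(1-\varepsilon)S$, with $c=c(\varepsilon,a)$.*

*Proof:* Write $v=\hat f$, $R=H_{f-v}$ and $\chi=\|\bar R\|$. Optimality under scaling gives $\int H_vd\nu=P_t(E_1)$. Hence $\|v\|_1\asymp1$ on $\Omega_t$. The functions $H_v$ and $H_f$ are therefore bounded above and away from zero, and have bounded derivatives.

Define a signed measure $\rho$ by
$$\int G\,d\rho=\int\frac{\bar G}{\bar H_v}\,dP_t-\int G\,d\nu=\int\frac{\bar G}{\bar H_v}\,d\Xi+\int\frac{\bar G\bar R}{\bar H_v}\,d\nu . \tag{4}$$
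By (3), $|\int G\,d\rho|\le C(\Delta+\chi)\|G\|_{C^1}$. With $F(x)=\int e^{\lambda xy}\rho(dy)$, we have $\partial\ell/\partial\theta_j=\int_{A_j}aF$. Thus $F$ has a zero inside every occupied bin.

Suppose that $s\ge S$. Lemma 1, with $\eta=0$ and $\Gamma\le CS(\Delta+\chi)$, gives
$$\|F\|_\infty\le\frac{C^S}{S!}(\Delta+\chi),\qquad\Big|\int p\,d\rho\Big|\le C^S\frac{r!}{S!}(\Delta+\chi)\|p\|_\infty \tag{5}$$
for $\deg p=r\le S$.

Take $G=R$ in (4). The left side equals $\int a(f-v)F$, which is at most $C\|F\|_\infty$. The right side is at least $c\chi^2-C\Delta\|R\|_{C^1}$. By (5) and Lemma 2(i),
$$\chi^2\le C^S\big[(\Delta+\chi)/S!+\Delta\chi\big].$$
Solving this inequality and using Lemma 2(i) again, we obtain
$$\chi+\|R\|_{C^1}\le C^S(\Delta+1/S!). \tag{6}$$

To prove (i), we may assume $t<\infty$ and $S=\lceil(1+\varepsilon)J_t\rceil$. The right side of (6) is then at most $t^{-1/2+o(1)}$. By Lemma 2(i), $(G_1,G_2)=\int\bar G_1\bar G_2/\bar H_f\,d\nu$ is an inner product on polynomials of degree less than $S$. Let $p$ be its orthonormal polynomial of degree $r=\lceil(1+\varepsilon/2)J_t\rceil$. It is nonrandom, and $\|p\|_{C^1}\le t^{o(1)}$.

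Since $1/\bar H_v-1/\bar H_f=\bar R/(\bar H_v\bar H_f)$, formulas (3), (4) and (6) give
$$\int p\,d\rho=\int\frac{\bar p}{\bar H_f}\,d\Xi+(p,R)+O(t^{-1+o(1)}).$$
By (5), the left side is at most $t^{-1/2-\varepsilon/4+o(1)}$ in modulus. The same bound holds for $(p,R)$, because $R$ is within $C^r/r!$ of its Taylor polynomial of degree $r-1$. Hence, on $\Omega_t\cap\{s\ge S\}$,
$$Z:=\sqrt t\int\frac{\bar p}{\bar H_f}\,d\Xi\quad\text{satisfies}\quad|Z|\le t^{-\varepsilon/4+o(1)}.$$
But $Z$ is a centred Poisson integral with variance one and jumps of size at most $t^{-1/2+o(1)}$. It is therefore asymptotically standard normal, and the probability of the last inequality tends to zero. This proves (i).

For (ii), part (i) with $\varepsilon/4$ allows us to assume $S\le(1+\varepsilon/4)J_t$. Then eventually $\Delta\le S^{-(1-\varepsilon/4)S}$ on $\Omega_t$. By (6), $\chi\le S^{-(1-\varepsilon/3)S}$, and Lemma 2(ii) applies. ∎

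We next show that equal bins cannot reproduce many moments. Replacing the first zeros of a Chebyshev polynomial with grid points is a known device for equispaced nodes; compare Coppersmith and Rivlin (1992) and Kahn et al. (1996).

**Lemma 3:** *Assume A2 and let the bins be equal. For large $n$, there is a polynomial $q$ of degree $r\asymp\sqrt{n\log n}$, with $\|q\|_\infty\le C^r$, such that $\int(v-f)q\ge1$ for every nonnegative histogram $v$ with $\|v\|_1\le n$.*

*Proof:* Let $x_0$ be the last bin edge not exceeding $x_*$, and use the variable $u=(x-x_0)/2\in[-1,1]$. The edges are now multiples of $1/n$, and the support of $f$ starts in $[0,1/n)$. Put $L=\lceil A\log n\rceil$, with $A$ to be chosen, and $M=\lceil6\sqrt{nL}\rceil$.

The zeros $z_j=\sin^2((2j-1)\pi/(4M))$ of $T_M(1-2u)=\prod_j(1-u/z_j)$ satisfy
$$\frac{(2j-1)^2}{4M^2}\le z_j\le\frac{j^2}{14nL}.$$
Define the polynomials
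$$P(u)=T_M(1-2u)\prod_{j=1}^L\frac{u-j/n}{u-z_j},\qquad Q(u)=uP(u)^2 .$$
Since $z_j<j/n$ for $j\le L$, we have $|P|\le1$ on $[L/n,1]$. Markov's inequality gives $|Q'|\le CM^2$ there. Chebyshev's bound on the growth of polynomials then gives $|Q'|\le C^M$ on $[-1,1]$.

For $u\in I=[4/(3n),5/(3n)]$ we have $|u-j/n|\ge j/(6n)$ and $u/z_j\le CL/j^2$. Therefore
$$|P(u)|=\prod_{j\le L}\frac{|u-j/n|}{z_j}\prod_{j>L}\Big(1-\frac u{z_j}\Big)\ge c\,2^L,\qquad u\in I .$$
The polynomial $Q$ is nonnegative for $u\ge0$ and vanishes at $0,1/n,\dots,L/n$. Hence
$$\int fQ'\,du=-\int_{(0,L/n)}Q\,df+O(M^2).$$
The function $f$ is monotone on $(0,L/n)$. By A2, the contribution of $I$ shows that the last integral is at least $c\,4^Ln^{-1-\beta}$ in modulus. Choose $A$ so that this exceeds $n^3$.

In $\int vQ'du$, the bins in $[0,L/n]$ contribute zero, and those to their right contribute $O(nM^2)=o(n^3)$. The bins in $\{u\le0\}$ contribute a nonnegative amount, because all zeros of $P$ are positive and so $Q'\ge0$ there. If $f$ is increasing, take $q=Q'$. If $f$ is decreasing, then $x_*=-1$ and there are no bins in $\{u\le0\}$; take $q=-Q'$. ∎

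*Proof to Theorem 1:* (a) Take $q$ and $r$ from Lemma 3. Let $S_1=\lceil A'r\rceil$, with $A'\ge2$ so large that $e^{-cS_1}\|q\|_\infty<1$, where $c=c(1/2,a)$. Since $S_1=o(n)$, eventually $\delta\le1/(2S_1)$. Proposition 1(ii) and Lemma 3 exclude $s\ge S_1$.

Whenever $S_2=\lceil(1+\varepsilon)J_t\rceil\le S_1$, Proposition 1(i) excludes $s\ge S_2$ as well. The two norm bounds follow because $\|\hat f\|_1\asymp1$ and the support of $\hat f$ has length $2s/n$.

(b) We use the theorem of Coppersmith and Rivlin (1992): a polynomial of degree $l\le n$ which is bounded by one at $n+1$ equispaced points of $[-1,1]$, including the endpoints, is bounded by $Ce^{Cl^2/n}$ on $[-1,1]$.

Let $r=\lfloor c_1\sqrt{n\log n}\rfloor$. For $\deg p<r$, put $Q(x)=\int_{-1}^xap$. Replacing $a$ with its best approximation of degree $r$ gives a polynomial $\tilde Q$ of degree at most $2r$. By Markov's inequality, $\|p\|_\infty\le Cr^2\|\tilde Q\|_\infty$, so $\|Q-\tilde Q\|_\infty\le e^{-cr}\|\tilde Q\|_\infty$. For small $c_1$, the quoted theorem yields
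$$\|Q\|_\infty\le Cn^{1/4}\max_j|Q(x_j)|\le Cn^{1/4}\sum_j\Big|\int_{A_j}ap\Big| ,$$
where $x_j$ are the bin edges. As $p$ has fewer than $r$ sign changes, $\int|ap|\le2r\|Q\|_\infty$.

Let $f_n$ be the histogram of the bin means of $f$. Then $\|f-f_n\|_\infty\le C/n$, and so
$$\Big|\int(f-f_n)ap\Big|\le Crn^{-3/4}\sum_j\Big|\int_{A_j}ap\Big| .$$
By the Hahn-Banach theorem, there is a step function $u$ on the bins such that $\|u\|_\infty\le Crn^{-3/4}=o(1)$ and $\int(f-f_n-u)ap=0$ for all these $p$. Hence $v^*=f_n+u$ is nonnegative, and Taylor's formula gives $\|H_{f-v^*}\|_\infty\le C^r/r!$.

For $t=\infty$ and $\|v\|_1\asymp1$, we have $\ell(f)-\ell(v)\asymp\|\bar H_{f-v}\|^2$. Thus $\|\bar H_{f-\hat f}\|\le C^r/r!$. By Lemma 2(ii),
$$\Big|\int(f-\hat f)q\Big|\le e^{-cr}\|q\|_\infty\qquad\text{for }\deg q\le r/2 .$$

Take an odd $l\sim r/10$ and the polynomial $\Phi(z)=T_l(z/2)/(lz/2)$. On $[-2,2]$ it satisfies $|\Phi|\le C\min\{1,1/(r|z|)\}$, and $|\Phi|\ge1/2$ for $|z|\le c/r$. For $|x'|\le1/2$, put
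$$q(x)=\big(B^2r^{-2}-(x-x')^2\big)\Phi(x-x')^4 .$$
Then $\deg q\le r/2$, $\|q\|_\infty\le C$, and $\int fq\ge(cB^2-C)r^{-3}\ge r^{-3}$ for a large constant $B$. It follows that $\int\hat fq>0$, so an occupied bin meets $[x'-B/r,x'+B/r]$. This holds for every such $x'$, and the bins have length $o(1/r)$. Hence $s\ge cr$. ∎

In several dimensions, the following lemma replaces the counting of zeros.

**Lemma 4:** *Let $D$ be holomorphic on $U^d$, bounded by one there, and real on $[-1,1]^d$. If $D$ has mean zero on $\kappa n^d$ pixels, then $|D|\le C\exp(-c\kappa n/(\log n)^{d-1})$ on $[-1,1]^d$.*

*Proof:* First let $F$ be such a function of one variable, whose means on $2J$ bins are at most $\eta$ in modulus. Taking every second one of these bins gives $J$ points, at least $2/n$ apart, where $|F|\le\eta$.

Map a thin ellipse around $[-1,1]$, with closure in $U$, conformally onto the unit disc. The points go to points $\zeta_i$ which are at least $c/n$ apart and lie in a fixed smaller disc containing the image of $[-1,1]$. Their Blaschke product $B$ satisfies $|B|\le e^{-cJ}$ on that disc, and $|B'(\zeta_i)|\ge(c/n)^J$. In the new variable, the residue theorem gives
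$$F(\zeta)=\sum_i\frac{F(\zeta_i)B(\zeta)}{(\zeta-\zeta_i)B'(\zeta_i)}+\frac{B(\zeta)}{2\pi i}\oint_{|z|=1}\frac{F(z)\,dz}{B(z)(z-\zeta)} .$$
Therefore
$$\|F\|_\infty\le C\big((Cn)^J\eta+e^{-cJ}\big). \tag{7}$$

We now treat one coordinate at a time. Suppose that a set $\Lambda_i$ of pixels in the variables $x_i,\dots,x_d$ has density at least $2^{1-i}\kappa$. Suppose also that the means of $D$ on these pixels are at most $\eta_i$ in modulus, for all $x_1,\dots,x_{i-1}\in[-1,1]$. For $i=1$ this holds with $\eta_1=0$.

The rows in direction $i$ which contain at least $2^{-i}\kappa n$ members of $\Lambda_i$ form a set $\Lambda_{i+1}$ of density at least $2^{-i}\kappa$. In each such row, average $D$ over $x_{i+1},\dots,x_d$ and apply (7) with $J=\lfloor c_i\kappa n/(\log n)^{i-1}\rfloor$. If the $c_i$ are successively chosen small enough, we obtain $\eta_{i+1}\le C\exp(-c\kappa n/(\log n)^{i-1})$. The step $i=d$ proves the lemma. ∎

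*Proof to Theorem 2:* Write $v=\hat f$. Scaling gives $\int v=\int f$. Put
$$\chi^2=\int\frac{(\mathcal Kf-\mathcal Kv)^2}{\mathcal Kv}\,d\nu,\qquad D(z)=\int k(z,y)\Big(\frac{\mathcal Kf}{\mathcal Kv}-1\Big)d\nu .$$
By B1, $\chi$ is finite and the criterion may be differentiated under the integral sign. The function $D$ is holomorphic, and the Cauchy-Schwarz inequality gives $|D|\le C\chi$ on $U^d$. By optimality, $D$ has mean zero on each occupied pixel.

Let $\kappa$ be the fraction of occupied pixels. Since $\chi^2=\int D(f-v)$, Lemma 4 gives
$$\chi\le C\exp(-c\kappa n/(\log n)^{d-1}).$$

On the other hand, $\|\mathcal K(f-v)\|_1\le C\chi$. Let $\rho$ be the $x_1$-marginal of $v-f$, and take $q$ and $r$ from Lemma 3. Apply Lemma 1 with $\lambda=i\xi_0$ and $J=2r$ equispaced points. By B2,
$$1\le\int q\,d\rho\le C^rr!\,\big(\chi^\alpha+1/(2r)!\big).$$
Hence $\chi\ge e^{-Cr\log r}$. Comparing the two bounds gives $\kappa n\le Cr(\log n)^d$. ∎

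*Proof to Theorem 3:* The potential $V(z)=\int\log|z-y|\,dW(y)$ is continuous on $\mathbb C$, by Hölder's inequality. The arcsine law is the only probability measure of finite energy on $[-1,1]$ whose potential is constant there (Saff and Totik (1997), Ch. I.3). So there are $\kappa>0$ and a nondegenerate closed interval $I$ with $\max_IV\le\max_{[-1,1]}V-4\kappa$.

Choose an interval $I'$ in the interior of $I$, and let $V_1$ be the potential of $W$ restricted to the complement of $I'$. If $I'$ is short enough, $|V_1-V|\le\kappa$ on $[-1,1]$. Denote the $W$-measure of $I'$ by $4\eta>0$, and put
$$Q_n(x)=\prod_{x_j\notin I'}(x-x_j).$$
For large $n$, the degree of $Q_n$ is at most $(1-3\eta)n$.

The zero counting measures of $Q_n$, divided by $n$, converge weakly to the restricted measure. Upper semicontinuity of the logarithm gives
$$\limsup n^{-1}\log\max_I|Q_n|\le\max_IV_1 .$$
For nonreal $z$, $n^{-1}\log|Q_n(z)|\to V_1(z)$. Use the Bernstein-Walsh inequality $|Q_n(z)|\le\|Q_n\|_\infty|z+\sqrt{z^2-1}|^n$ and let $z$ approach a maximum point of $V_1$ on $[-1,1]$. This gives
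$$\liminf n^{-1}\log\|Q_n\|_\infty\ge\max_{[-1,1]}V_1\ge\max_IV_1+2\kappa .$$

By Markov's inequality on $I$, the polynomial $q_n=Q_n'/\|Q_n'\|_\infty$ satisfies $|q_n|\le e^{-\kappa n}$ on $I$ for large $n$. Every bin with an edge in $I'$ eventually lies in $I$, and $q_n$ integrates to zero over every other bin. Therefore, for all histograms $v$,
$$\Big|\int vq_n\Big|\le e^{-\kappa n}\|v\|_1. \tag{8}$$

The Chebyshev coefficients of $q_n$ are bounded by 2, and $\int q_n^2\ge cn^{-2}$. So $|\int q_nT_k|\ge cn^{-3}$ for some $k\le n$. Conditioning on all coefficients in (2) except $X_k$, we get
$$\mathrm P\Big(\Big|\int fq_n\Big|\le e^{-n^{2/3}}\Big)\le Cn^3e^{\sqrt n-n^{2/3}} .$$
By the Borel-Cantelli lemma, almost every $f$ satisfies $|\int fq_n|>e^{-n^{2/3}}$ for all large $n$.

Fix such an $f$. Proposition 1(ii), with $S=\lceil(1-\eta)n\rceil$ and $\varepsilon=\eta$, together with (8), excludes $s\ge S$. The empty bins thus have $W$-measure at least $\eta$. By Hölder's inequality their total length is bounded away from zero, and so is $\|\hat f-f\|_1$. ∎

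Factors $C^n$ were harmless so far. For Theorem 4 we need precise information about the operator $(\mathcal Tw)(y)=\int e^{\lambda xy}w(x)\,dx$ on $L^2[-1,1]$. We obtain it from a commuting differential operator, as Slepian and Pollak (1961) did for imaginary $\lambda$. Let $p_k$ be the orthonormal Legendre polynomials, and let $\Pi_n^0$ be the orthogonal projection onto polynomials of degree less than $n$.

**Lemma 5:** *There is an orthonormal basis $(\varphi_k)_{k\ge0}$ with $\mathcal T\varphi_k=\sigma_k\varphi_k$, $\sigma_k\ne0$, such that*
$$\frac{\sigma_k}{\sigma_{k-1}}=\frac{\lambda}{4k}\big(1+O(k^{-1})\big),\qquad\|\varphi_k\|_{C^1}=O(k^{5/2}).$$
*The orthogonal projection $\Pi_n$ onto the span of $\varphi_0,\dots,\varphi_{n-1}$ differs from $\Pi_n^0$ by $O(1/n)$ in operator norm.*

*Proof:* Let $\mathcal Lw=-((1-x^2)w')'-\lambda^2x^2w$. This is a bounded perturbation of the Legendre operator, so its eigenvalues $\omega_k$ lie in $[k(k+1)-\lambda^2,k(k+1)]$. The function $\mathcal L_xe^{\lambda xy}$ is symmetric in $x$ and $y$. Hence $\mathcal L$ commutes with $\mathcal T$, and they have a common orthonormal eigenbasis $\varphi_k$. Since $\mathcal T$ is injective, $\sigma_k\ne0$ and $\varphi_k$ is entire. Moreover,
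$$(j(j+1)-\omega_k)\langle\varphi_k,p_j\rangle=\lambda^2\langle x^2\varphi_k,p_j\rangle. \tag{9}$$

For $k<n\le j$, the first factor in (9) is at least $(n-k)n$. So
$$\sum_{k<n\le j}\langle\varphi_k,p_j\rangle^2=O(n^{-2}).$$
This sum is half the squared Hilbert-Schmidt norm of $\Pi_n-\Pi_n^0$, which proves the last assertion.

Put $\|w\|_*=\sum_j(j+\frac12)^{1/2}|\langle w,p_j\rangle|$, so that $\|w\|_\infty\le\|w\|_*$. For large $k$ and $j\ne k$, the first factor in (9) is at least $|j-k|(j+k+1)/2$ in modulus. With a suitable sign of $\varphi_k$, the Cauchy-Schwarz inequality gives
$$\|\varphi_k-p_k\|_2=O(k^{-1}),\qquad\|\varphi_k-p_k\|_*=O(k^{-1/2}).$$
In particular, $\|\varphi_k\|_\infty=O(k^{1/2})$. Integrating the differential equation from the nearer endpoint gives $\|\varphi_k'\|_\infty=O(k^{5/2})$.

Differentiating the eigenvalue equation gives $\sigma_k\varphi_k'=\lambda\mathcal T(x\varphi_k)$, and hence
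$$\sigma_k\langle\varphi_k',\varphi_{k-1}\rangle=\lambda\sigma_{k-1}\langle x\varphi_k,\varphi_{k-1}\rangle .$$
The last inner product is $\frac12+O(1/k)$. Further, $0\le\langle p_i',p_j\rangle\le2(i+\frac12)^{1/2}(j+\frac12)^{1/2}$, with equality on the right for $j=i-1$. Thus $|\langle w_1',w_2\rangle|\le2\|w_1\|_*\|w_2\|_*$ for entire functions, and $\langle\varphi_k',\varphi_{k-1}\rangle=2k+O(1)$. This gives the ratio of eigenvalues. ∎

Substitute $x=-\cos\psi$, and put $\|w\|_\circ^2=\int_0^\pi w^2d\psi\ge\|w\|_2^2$. Arcsine bins are equal in the variable $\psi$. Step functions $u$ on them therefore satisfy $\|u\|_\infty\le\sqrt n\|u\|_\circ$.

**Lemma 6:** *Assume A1, use arcsine bins and let $n$ be large.*

*(i) Every step function $u$ on the bins satisfies*
$$\|H_u\|_2\ge c\,n^{-1/2}|\sigma_{n-1}|\,\|u\|_\circ,\qquad\|H_u\|_{C^1}\le Cn^3\|H_u\|_2 .$$

*(ii) For each $f\in\mathcal F$ there is a nonnegative histogram $v^*$ with*
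$$\|f-v^*\|_\circ\le C/n,\qquad\|f-v^*\|_\infty\le C/\sqrt n,\qquad\|H_{f-v^*}\|_2\le C|\sigma_n|/n .$$

*Proof:* Let $\mathcal N(w)^2=\sum_{k=1}^n(\int_0^\pi w\sin k\psi\,d\psi)^2$. By Bessel's inequality, $\mathcal N(w)\le C\|w\|_\circ$.

Also, $\mathcal N(w)$ is the supremum of $\int wp\,dx$ over polynomials $p$ of degree less than $n$ with $\int p^2\sqrt{1-x^2}\,dx=\pi/2$. Since $\|p\|_\infty\le n\|p\|_2$, the set $|x|>1-1/(4n^2)$ carries at most half of $\int p^2$. Hence $\|p\|_2\le C\sqrt n$, and Lemma 5 gives
$$\mathcal N(w)\le C\sqrt n\,\|\Pi_n^0w\|_2\le C\sqrt n\,\|\Pi_nw\|_2+Cn^{-1/2}\|w\|_\circ. \tag{10}$$

If $u$ has the values $u_j$, then
$$\int_0^\pi u\sin k\psi\,d\psi=\frac2k\sin\frac{k\pi}{2n}\,\sum_ju_j\sin\frac{k(j-\frac12)\pi}n .$$
For $1\le k\le n$, the factor before the sum is at least $2/n$. The $n$ vectors of sines are orthogonal, with squared norms at least $n/2$. So $\mathcal N(u)\ge c\|u\|_\circ$. As $a$ is within $O(1/n)$ of a step function bounded away from zero, we also have
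$$\mathcal N(au)\ge c\|u\|_\circ. \tag{11}$$
Combining (10) and (11),
$$\|u\|_\circ\le C\sqrt n\,\|\Pi_n(au)\|_2. \tag{12}$$

By Lemma 5, $\min_{k<n}|\sigma_k|=|\sigma_{n-1}|$ and $\max_{k\ge n}|\sigma_k|=|\sigma_n|$ for large $n$. Since $H_u=\mathcal T(au)$, (12) gives the first inequality in (i). Splitting the eigenfunction expansion at $n$ gives
$$\|H_u\|_{C^1}\le Cn^3\|H_u\|_2+Cn^{5/2}|\sigma_n|\,\|u\|_2,$$
and the second inequality follows from the first.

By (12) and equality of dimensions, there is a unique step function $v^*$ with $\Pi_n(a(f-v^*))=0$. Let $f_n$ be the histogram of the $\psi$-means of $f$. Poincaré's inequality gives $\|f-f_n\|_\circ\le M_0/n$, and the Cauchy-Schwarz inequality gives $\|f-f_n\|_\infty\le C/\sqrt n$. For $u=v^*-f_n$, (11) and (10) yield
$$c\|u\|_\circ\le\mathcal N(a(f-f_n))+\mathcal N(a(f-v^*))\le C/n+Cn^{-1/2}\|u\|_\circ .$$
Thus $\|u\|_\circ\le C/n$ and $\|u\|_\infty\le C/\sqrt n$. This proves the first two bounds in (ii), and shows that $v^*\ge0$ for large $n$. The last bound holds because $a(f-v^*)$ is orthogonal to $\varphi_0,\dots,\varphi_{n-1}$. ∎

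*Proof to Theorem 4:* (a) We work on $\Omega_t$, with constants uniform over $\mathcal F$. By C2, the criterion actually used differs from $\ell(v)$ by at most $Ct^{-\tau}(1+\|v\|_1)$. We also have $\ell(v^*)\ge-C$ and
$$\ell(v)\le P_t(E_1)\log\|v\|_1+C-c\|v\|_1 .$$
With C3, it follows that $\|\hat f\|_1\asymp1$ and $\ell(\hat f)\ge\ell(v^*)-Ct^{-\tau}$.

Up to a constant, $\ell(v)$ equals $\int\log\bar H_v\,d\Xi$ minus
$$\int\big[\bar H_f\log(\bar H_f/\bar H_v)-\bar H_f+\bar H_v\big]d\nu,$$
and this integral is of exact order $\|\bar H_{f-v}\|^2$ when $\|v\|_1\asymp1$. Put $u=\hat f-v^*$. Applying (3) to $\log(\bar H_{\hat f}/\bar H_{v^*})$, we get
$$\|\bar H_u\|^2\le C\big(\|H_{f-v^*}\|_2^2+\Delta\|H_u\|_{C^1}+t^{-\tau}\big).$$
By Lemma 6(i) and C1, $\|H_u-\bar H_u\|_\infty\le\delta\|H_u\|_{C^1}=o(\|H_u\|_2)$. Hence
$$\|H_u\|_2\le C\big(|\sigma_n|/n+n^3\Delta+t^{-\tau/2}\big).$$

Lemma 5 and C1 give $|\sigma_n/\sigma_{n-1}|\le C/n$ and $|\sigma_{n-1}|\ge t^{-(1-\varepsilon)\tau/2+o(1)}$. By Lemma 6(i),
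$$\|u\|_\circ\le Cn^{-3/2}+t^{-\varepsilon\tau/2+o(1)}\le Cn^{-3/2}.$$
Together with Lemma 6(ii) and the properties of $\Omega_t$, this proves (a).

(b) Let $J=\lceil2J_t\rceil$. The span of the functions $\cos(k\pi(x+1)/2)$, $0\le k\le J$, contains a function $w$ with $\|w\|_2=c_1/J$ and $\int awx^j\,dx=0$ for all $j<J$. It satisfies $\|w'\|_2\le\pi c_1/2$ and $\|w\|_\infty=o(1)$. For small $c_1$, the constant $f_1=5c_0/4$ and the function $f_1+w$ both belong to $\mathcal F$ when $t$ is large.

By Taylor's formula, $\|H_w\|_\infty\le C^J/J!=t^{-1+o(1)}$. The Kullback-Leibler divergence between the two laws of $N_t$ is thus at most $Ct\|H_w\|_\infty^2$, which tends to zero. The two-point testing bound gives (b) with $c=c_1/2$.

(c) Proposition 1(i), with $S=\lceil(1+\varepsilon/2)J_t\rceil$, shows that a fixed fraction of the bins is empty with probability tending to one. Their total length is bounded away from zero, and $f\ge c_0$ on them. ∎
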